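# Expressivity of Shallow Neural Networks for Products of Polynomials: A Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $h$ be a non-constant polynomial with $\max_{[-1,1]}|h|=1$. We study how many neurons a one-hidden-layer ReLU network with unrestricted weights needs in order to approximate $\prod_{i=1}^d h(x_i)$ on $[-1,1]^d$ to a fixed accuracy. We characterize the $h$ for which polynomially many suffice, and show that every other $h$ needs at least $\exp(cd^{1/6})$. When $h$ has algebraic coefficients, the optimal number is $\exp(d^{\alpha+o(1)})$ for an explicit rational $\alpha$. This exponent depends on the flatness of $h$ at its extremal points and on the integer relations among them. For the Chebyshev polynomial of degree $k\ge3$, it equals $1-2/k$ if $k$ is a power of two and $1$ otherwise. Two hidden layers always achieve polynomial size, so these results determine the extent of depth separation throughout the family.

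## 1 Introduction

A network with one hidden layer can approximate any continuous function on a cube, but the number of neurons may grow very quickly with the dimension $d$. For some functions a second hidden layer reduces this number from exponential to polynomial (Eldan and Shamir, 2016; Daniely, 2017). Such functions are usually designed to be hard. It is much less clear how to take a given function and decide what a shallow network must pay for it.

Products are a natural test case, since the standard bases of multivariate polynomials consist of them. Shapira (2023) studied $\prod_i x_i$. That work proves an exponential lower bound on $[-k,k]^d$ for $k>1$, where the product is exponentially large, and gives a shallow construction of polynomial size for the normalized product. It proposes that the dividing line is whether the Lipschitz parameter grows with $d$.

We consider all normalized products with a common factor:
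$$F(\mathbf x)=\prod_{i=1}^d h(x_i),\qquad \mathbf x\in[-1,1]^d,\qquad \max_{[-1,1]}|h|=1 .$$
Each is bounded by $1$, and its first partial derivatives are bounded independently of $d$. Each is also easy for two hidden layers, by taking logarithms (Appendix A.5). This leads to the following question.

> *For which $h$ can a shallow network approximate $F$ with $\mathrm{poly}(d)$ neurons, and how many neurons does it need for the others?*

The answer depends only on the *peaks* of $h$, the points where $|h|=1$, together with their signs and orders of flatness. Let $N(h,d,\varepsilon)$ be the least number of neurons in a shallow ReLU network that $\varepsilon$-approximates $F$.

**Theorem 1.** *Let $h$ be a non-constant real polynomial with algebraic coefficients and $\max_{[-1,1]}|h|=1$. For every fixed $0<\varepsilon<1/2$,*
$$N(h,d,\varepsilon)=\exp\big(d^{\alpha(h)+o(1)}\big),$$
*where $\alpha(h)$ is given by (3) below. If $\alpha(h)=0$, then $N(h,d,\varepsilon)\le \mathrm{poly}(d)$.*

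Here are some values of the exponent, with $T_k$ the Chebyshev polynomial of degree $k$.

| $h(x)$ | $\alpha(h)$ |
|---|---|
| $(1+x)/2$, $\;x$, $\;1-x^2$ | $0$ |
| $1-(1+x)^3/8$ | $1/6$ |
| $1-x^4$, $\;T_2$ | $1/4$ |
| $1-x^2(1-x)^2/4$ | $1/2$ |
| $T_k$ for $k=4,8,16,\dots$ | $1-2/k$ |
| $T_k$ for $k$ not a power of two | $1$ |

Our contributions are the following.

- Section 4 proves the lower bounds (Theorem 5), with no restriction on the weights.
- Section 5 gives matching upper bounds (Theorem 7). Except in one case, the two bounds on $\log N$ are within a factor $O(\log d)$ and need no assumption on the coefficients. The remaining case uses Schmidt's theorem on simultaneous approximation of algebraic numbers.
- For arbitrary real coefficients we obtain an exact criterion for polynomial size, and a gap: no rate lies between $\mathrm{poly}(d)$ and $\exp(cd^{1/6})$ (Corollary 8).

## 2 Preliminaries

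### 2.1 Feedforward Neural Networks

Write $K=[-1,1]^d$, and let $\|\cdot\|$ be the uniform norm on $K$. A *shallow network* with $n$ neurons is a function
$$f(\mathbf x)=\sum_{j=1}^n a_j\max\{\mathbf w_j\cdot\mathbf x+b_j,0\}$$
with arbitrary real parameters. It *$\varepsilon$-approximates* $F$ if $\|f-F\|\le\varepsilon$.

As in Shapira (2023), the accuracy is fixed while $d$ grows. Positive constants $c,C$ may depend on $h$, $\varepsilon$ and other fixed parameters, but never on $d$ or $n$. Asymptotic estimates are for sufficiently large $d$. For a measure $\mu$ on $\mathbb R$ we write $\hat\mu(\xi)=\int e^{\mathrm i\xi x}\,d\mu(x)$.

### 2.2 Approximation Complexity

We measure complexity through two Fourier norms. For $g:K\to\mathbb C$, let
$$\|g\|_A=\inf\int d|M|,\qquad \|g\|_B=\inf\int(1+\|\boldsymbol\xi\|_1)\,d|M|(\boldsymbol\xi).$$
Both infima are over complex measures $M$ with $g(\mathbf x)=\int e^{\mathrm i\boldsymbol\xi\cdot\mathbf x}dM(\boldsymbol\xi)$ on $K$. These are Banach algebra norms, and they dominate $\|g\|$. For a univariate function $\phi$,
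$$\|\phi(x_i)\|_B\le C\|\phi\|_{C^3[-1,1]}, \tag{1}$$
as one sees from the Fourier series of a periodic extension. If $\phi(x)=\mathbb E\,e^{\mathrm i(Xx+Y)}$ for real random variables $X,Y$, then taking independent copies gives
$$\Big\|\prod_{i\in I}\phi(x_i)\Big\|_B\le1+d\,\mathbb E|X|\qquad(I\subseteq[d]). \tag{2}$$

The first lemma is a uniform version of the sampling argument of Barron (1993).

**Lemma 2.** *If $\|G\|_B\le B$, where $B\ge1$, and $0<\varepsilon<1$, then $\operatorname{Re}G$ is $\varepsilon$-approximated by a shallow network with $\mathrm{poly}(d,B,1/\varepsilon)$ neurons.*

*Proof.* Take a representing measure of weighted mass at most $2B$. Frequencies with $\|\boldsymbol\xi\|_1>8B/\varepsilon$ contribute at most $\varepsilon/4$. The real part of the rest is an average of functions $a\cos(\boldsymbol\xi\cdot\mathbf x+\theta)$ with $0\le a\le2B$. Apply Hoeffding's inequality and a union bound on a grid of mesh $c\varepsilon^2/B^2$. This gives an average of $O(dB^2\varepsilon^{-2}\log(2B/\varepsilon))$ such functions with uniform error $\varepsilon/4$. Interpolate each of them to accuracy $\varepsilon/4$ with $O(B^2/\varepsilon^2)$ neurons. ∎

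The second lemma goes in the other direction. It is proved in Appendix B.

**Lemma 3.** *Let $h\in C^1[-1,1]$ satisfy $\max|h|=1$, and let $\varepsilon<\varepsilon'<1$. If a shallow network with $n$ neurons $\varepsilon$-approximates $F$, then some real function $g$ satisfies $\|g-F\|\le\varepsilon'$ and $\|g\|_A\le Cd^4n^5$.*

### 2.3 Peaks and the Exponent

Call a real function $h\in C^\infty[-1,1]$ *admissible* if $\max|h|=1$ and every zero of $1-h^2$ has finite order. All normalized non-constant polynomials are admissible, as are their real-analytic counterparts.

The set of peaks $Z=\{z:|h(z)|=1\}$ is then finite. The *order* $m_z$ of a peak is defined by $1-|h(x)|\asymp|x-z|^{m_z}$ near $z$. Interior peaks have even order. Put
$$m=\max_z m_z,\qquad \ell=\min\{2,\min_z m_z\},$$
and fix a peak $z_*$ of order $m$. Let $\Lambda\subset\mathbb R$ be the additive group generated by the differences of peaks, and let $r$ be its rank.

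We call $Z$ *saturated* if $(z_*+\Lambda)\cap[-1,1]=Z$. A subgroup of rank at least two is dense. So $Z$ is saturated exactly when it is a single point or an arithmetic progression that cannot be extended inside $[-1,1]$.

The signs $h(z)$, $z\in Z$, are of one of three kinds.

- They are *constant* if they are all equal.
- They are *coherent* if they are not constant and $h(z)=h(z_*)\chi(z-z_*)$ for a homomorphism $\chi:\Lambda\to\{\pm1\}$.
- Otherwise they are *incoherent*. Equivalently, there are integers $n_z$ with $\sum n_z=0$, $\sum n_zz=0$ and $\prod h(z)^{n_z}=-1$.

Define $\alpha(h)=\max\{\alpha_{\rm mod},\alpha_{\rm sgn}\}$, where
$$\alpha_{\rm mod}=\begin{cases}\frac12\left(1-\frac{\ell}{m}\right)&Z\text{ saturated},\\[2pt] \frac12&\text{otherwise},\end{cases}\qquad
\alpha_{\rm sgn}=\begin{cases}0&\text{constant signs},\\ \left(1-\frac2{mr}\right)_+&\text{coherent signs},\\ 1&\text{incoherent signs}.\end{cases}\tag{3}$$
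These will be the costs of computing the modulus and the sign of $F$.

We call the case of coherent signs with $r\ge2$ the *irrational case*. Here there are at least three peaks, so one is interior and $m\ge2$. Thus $\alpha=1-2/(mr)\ge1/2$. Only this case needs number theory.

**Lemma 4.** *Suppose the peaks are algebraic and $r\ge2$. Let $\gamma_1,\dots,\gamma_r$ be a basis of $\Lambda$, and fix $\eta>0$.*

*(a) For every integer $q\ne0$, $\ \max_{a\ge2}\operatorname{dist}(q\gamma_a/\gamma_1,\mathbb Z)\ge c|q|^{-1/(r-1)-\eta}$.*

*(b) Let $\chi:\Lambda\to\{\pm1\}$ be a homomorphism. Every interval of length $Q\ge1$ contains a $\xi$ such that*
$$|e^{\mathrm i\xi(z-z_*)}-\chi(z-z_*)|\le CQ^{-1/(r-1)+\eta}\qquad\text{for all }z\in Z.$$

*Proof.* The numbers $1,\gamma_2/\gamma_1,\dots,\gamma_r/\gamma_1$ are real, algebraic and linearly independent over $\mathbb Q$. For such numbers, (a) is the theorem of Schmidt (1970).

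Part (b) follows by the usual transference argument (see Cassels, 1957). For $M\ge1$, the vectors
$$\Big(q/M,\ \big(M^{1/(r-1)}(q\gamma_a/\gamma_1-p_a)\big)_{a\ge2}\Big),\qquad q,p_a\in\mathbb Z,$$
form a lattice of covolume one. By (a), its nonzero vectors have length at least $cM^{-\eta}$. Minkowski's second theorem then bounds its covering radius by $CM^{r\eta}$. Hence the points $(q\gamma_a/\gamma_1)_{a\ge2}$ with $|q|\le CM^{1+r\eta}$ are $CM^{-1/(r-1)+r\eta}$-dense modulo $\mathbb Z^{r-1}$.

We may assume $Q$ is large. Choose $\xi_0$ within $O(1)$ of the midpoint of the interval with $e^{\mathrm i\xi_0\gamma_1}=\chi(\gamma_1)$. Take $M=cQ^{1/(1+r\eta)}$ and $\xi=\xi_0+2\pi q/\gamma_1$, with $q$ chosen to bring each $e^{\mathrm i\xi\gamma_a}$ close to $\chi(\gamma_a)$. Since $\eta$ is arbitrary, (b) follows. ∎

## 3 Related Work

**Products.** Lin et al. (2017) and Rolnick and Tegmark (2018) show that a smooth shallow network needs $2^d$ neurons to multiply $d$ numbers to arbitrary precision. At finite precision, Blanchard and Bennouna (2022) use $\prod x_i=\exp\sum\log x_i$ to obtain two hidden layers of polynomial size on $[0,1]^d$. Shapira (2023) flattens this network by replacing the exponential with a polynomial, following Safran et al. (2019) and Venturi et al. (2022). That construction is carried out on the corner $(e^{-C/d},1)^d$, where the sum of logarithms is bounded. Theorem 7 covers the whole cube. Theorem 5 shows that for other factors, such as $1-x^4$, flattening on the whole cube has superpolynomial cost.

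**Depth separation.** Eldan and Shamir (2016) and Venturi et al. (2022) prove exponential separations for distributions with unbounded support. Daniely (2017) and Safran et al. (2025) work on bounded domains under a bound on the weights. Safran (2026) removes this bound on a domain of exponential radius.

The closest work is that of Zhu and Ren (2026). They prove exponential separations on cubes with unrestricted weights, and find the worst-case $L^2$ width of Lipschitz functions under product distributions. One of their hard functions is a parity that is constant near the vertices, which formally corresponds to $m=\infty$ in (3). Their analysis restricts a network to randomly shifted lines and sums by parts, and our proof of Lemma 3 uses the same device. These works treat selected hard functions or worst cases. To our knowledge, none determines the rate for every member of a family of products, or identifies a role for the arithmetic of the extremal points.

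**The polynomial method.** Our square-root exponents come from Markov's inequality, as in the bounds of Nisan and Szegedy (1994) for approximate degree and of Razborov (2003) for set disjointness. Damping a polynomial outside its range of accuracy is also familiar in that area (Sherstov, 2018). The threshold $m=2$ parallels the theorem of Schoenberg (1938) that $e^{-|x|^m}$ is positive definite only for $m\le2$. The quantity $d^{1-2/m}$ also governs the streaming complexity of frequency moments (Bar-Yossef et al., 2004). For the inequalities of Markov, Jackson and Chebyshev on polynomials, see DeVore and Lorentz (1993).

## 4 The Inefficiency of Shallow Networks for Normalized Products

We test an approximant against product measures concentrated near the peaks. The flattest peak can absorb noise of size $d^{-1/m}$ in every coordinate while $|F|$ stays close to $1$. This noise suppresses high frequencies, and the positions of the peaks constrain the low ones.

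**Theorem 5.** *Let $h$ be admissible, let $0<\varepsilon<1/2$, and write $N=N(h,d,\varepsilon)$.*

*(a) If $\alpha_{\rm mod}>0$, then $\log N\ge cd^{\alpha_{\rm mod}}$.*

*(b) Outside the irrational case, if $\alpha_{\rm sgn}>0$, then $\log N\ge cd^{\alpha_{\rm sgn}}$.*

*(c) In the irrational case, if the peaks are algebraic, then $\log N\ge d^{\alpha-o(1)}$.*

### 4.1 The Test Measure

Fix $\varepsilon'\in(\varepsilon,1/2)$. Let $g$ be real with $\|g-F\|\le\varepsilon'$, and put $A=\|g\|_A\ge1/2$. By Lemma 3, it suffices to prove the three bounds for $\log A$.

Reflecting $h$ if necessary, assume $z_*<1$. Let $\tau=\tau_0d^{-1/m}$, let $\mathsf U$ be the uniform distribution on $[z_*,z_*+\tau]$, and set
$$\mu=\frac1{|Z|+2}\Big(\sum_{z\in Z}\delta_z+\delta_{z_*+\tau}+\mathsf U\Big).$$
Then $\int(1-h^2)\,d\mu\le C\tau_0^m/d$. Put $b=(1-2\varepsilon')/4$, and choose the constant $\tau_0$ so small that
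$$\Big(\int h^2\,d\mu\Big)^d\ge1-b\ge\frac34. \tag{4}$$

Let $s$ be either the constant function $1$ or $\operatorname{sgn}h$, and define
$$\Delta_s(\xi)=\max_{z,z'\in Z}\big|e^{\mathrm i\xi(z-z')}-s(z)s(z')\big|.$$
In the identity
$$1-|\widehat{s\mu}(\xi)|^2=\frac12\iint\big|s(x)e^{\mathrm i\xi x}-s(x')e^{\mathrm i\xi x'}\big|^2\,d\mu(x)\,d\mu(x'),$$
pairs of peaks contribute at least $c\Delta_s(\xi)^2$. Since $s$ is constant on $[z_*,z_*+\tau]$, the term $\mathsf U\otimes\mathsf U$ contributes $c(1-\operatorname{sinc}^2(\tau\xi/2))$, where $\operatorname{sinc}y=\sin y/y$. Therefore
$$1-|\widehat{s\mu}(\xi)|\ge cE_s(\xi),\qquad E_s(\xi):=\Delta_s(\xi)^2+\min\{1,\tau^2\xi^2\}. \tag{5}$$

### 4.2 The Cost of the Sign

*Proof of Theorem 5(b) and (c).* Take $s=\operatorname{sgn}h$. By (4), $\int F\,d(s\mu)^{\otimes d}=(\int|h|\,d\mu)^d\ge3/4$. Hence
$$\frac14\le\int g\,d(s\mu)^{\otimes d}\le A\sup_\xi|\widehat{s\mu}(\xi)|^d,$$
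and (5) gives $\log(4A)\ge cd\inf_\xi E_s(\xi)$.

Suppose the signs are incoherent, with integers $n_z$ as in Section 2.3. For every $\xi$,
$$\prod_z\big(s(z)s(z_*)e^{\mathrm i\xi(z-z_*)}\big)^{n_z}=-1.$$
So $\Delta_s(\xi)\sum|n_z|\ge2$, and $\log(4A)\ge cd$.

Suppose the signs are coherent. Two peaks have opposite signs, so $\Delta_s(\xi)\ge1$ for $|\xi|\le1/2$. For $|\xi|>1/2$ we have $E_s(\xi)\ge\tau^2/4$. Thus $\log(4A)\ge cd^{1-2/m}$, which settles $r=1$ and proves (b).

For (c), let $|\xi|>1/2$. There are integers $q_a$ with $|\xi\gamma_a/\pi-q_a|\le C\Delta_s(\xi)$. If $\Delta_s(\xi)$ is below a small constant, then
$$1\le|q_1|\le C|\xi|,\qquad |q_1\gamma_a/\gamma_1-q_a|\le C\Delta_s(\xi).$$
Lemma 4(a) therefore gives $\Delta_s(\xi)\ge c|\xi|^{-1/(r-1)-\eta}$ for all $|\xi|>1/2$. Put
$$Q=d^{(r-1)/(mr)}. \tag{6}$$
For $|\xi|\le Q$, the first term of $E_s$ is at least $cd^{-2/(mr)-2\eta}$. For $|\xi|\ge Q$, the second is at least $cd^{-2/(mr)}$. Hence $\log(4A)\ge cd^{\alpha-2\eta}$ for every $\eta>0$. ∎

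### 4.3 The Cost of the Modulus

We now move a little mass away from the peaks, in a way that no single frequency can easily detect.

**Lemma 6.** *Let $R\ge1$. Suppose a real signed measure $\nu$ on $[-1,1]$ has total mass zero and satisfies*
$$\nu\ge-C\mu,\qquad|\hat\nu(\xi)|\le CE_1(\xi)\ \text{ for all }\xi,\qquad\int(1-h^2)\,d\nu\ge cR/d.$$
*Then $\log A\ge c'\sqrt R-C'$.*

*Proof.* Multiply $\nu$ by a small constant. Then $\mu+t\nu$ is a probability measure for $t\in[0,1]$, and $|\hat\mu|+|\hat\nu|\le1$ by (5). Consider the polynomial
$$P(t)=\int g^2\,d(\mu+t\nu)^{\otimes d}.$$
Since $\|g^2\|_A\le A^2$, we have $|P(t)|\le A^2$ for all *complex* $|t|\le1$. So every coefficient of $P$ has modulus at most $A^2$.

For $t\in[0,1]$ we have $0\le P(t)\le9/4$. By the triangle inequality in $L^2$, $\sqrt{P(t)}$ is within $\varepsilon'$ of
$$\Big(\int h^2\,d(\mu+t\nu)\Big)^{d/2}.$$
This quantity is at least $1-b$ at $t=0$, by (4). It is at most $e^{-cRt}$, so it is at most $b$ at some $t_1=C/R$. We may assume $t_1\le1/2$, since the claim is trivial for bounded $R$. Then $\sqrt{P(0)}-\sqrt{P(t_1)}\ge2b$, and so $P(0)-P(t_1)\ge4b^2$.

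Truncate $P$ at degree $L=\lceil\log_2(A^2/b^2)\rceil$. On $[0,1/2]$ this changes it by at most $A^22^{-L}\le b^2$. The truncation is bounded by $3$ on that interval and drops by at least $2b^2$ between $0$ and $t_1$. Markov's inequality gives $12L^2\ge2b^2/t_1\ge cR$. ∎

*Proof of Theorem 5(a).* We construct $\nu$ with $R=d^{2\alpha_{\rm mod}}$. In each case $\nu$ has bounded total variation and its negative part is carried by the atoms of $\mu$. Hence $\nu\ge-C\mu$.

*Case 1: $Z$ is not saturated.* There is a point $x_0=\sum n_zz\in[-1,1]\setminus Z$, with integers $n_z$ summing to $1$. Take
$$\nu=\delta_{x_0}-\sum_z n_z\delta_z.$$
With $\zeta_z=e^{\mathrm i\xi(z-z_*)}$, we have $|\hat\nu(\xi)|=|\prod\zeta_z^{n_z}-\sum n_z\zeta_z|$. The expression inside is a smooth function on the torus that vanishes, with its gradient, at $(1,\dots,1)$. So $|\hat\nu|\le C\Delta_1^2$. Also $\int(1-h^2)\,d\nu=1-h(x_0)^2>0$. Thus $R=d$.

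*Case 2: $Z$ is saturated, $\ell=2$ and $m\ge3$.* Fix $a>0$ with $z_*+a\in[-1,1]\setminus Z$, and take
$$\nu=\tau^2(\delta_{z_*+a}-\delta_{z_*})-a\tau(\delta_{z_*+\tau}-\delta_{z_*}).$$
Its mass and first moment vanish, and $\int(x-z_*)^2d|\nu|\le C\tau^2$. So $|\hat\nu(\xi)|\le C\min\{1,\tau^2\xi^2\}$. Also $\int(1-h^2)\,d\nu\ge c\tau^2-C\tau^{m+1}$. Thus $R=d^{1-2/m}$.

*Case 3: $Z$ is saturated, $\ell=1$ and $m\ge2$.* Some endpoint $z_1$ is a peak of order one. Let $v=-z_1$ be the inward direction, and take
$$\nu=(\delta_{z_1+v\tau}-\delta_{z_1})-v(\delta_{z_*+\tau}-\delta_{z_*}).$$
Then $|\hat\nu|\le4$ and
$$\hat\nu(\xi)=\mathrm iv\tau\xi\,(e^{\mathrm i\xi z_1}-e^{\mathrm i\xi z_*})+O(\tau^2\xi^2),$$
so $|\hat\nu|\le CE_1$. Also $\int(1-h^2)\,d\nu\ge c\tau-C\tau^m$. Thus $R=d^{1-1/m}$.

These cases cover $\alpha_{\rm mod}>0$, and Lemma 6 completes the proof. ∎

### Discussion

A bounded Lipschitz constant does not make a product easy. For $h=1-x^4$ we have $h'^2\le16(1-h^2)$, and hence
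$$\|\nabla F\|_2^2\le16\sum_i\big(1-h(x_i)^2\big)\prod_{j\ne i}h(x_j)^2\le16.$$
So $\prod(1-x_i^4)$ is nonnegative and $4$-Lipschitz in the Euclidean norm, yet it needs $\exp(cd^{1/4})$ neurons. In contrast, $\prod x_i$ has Euclidean Lipschitz constant $\sqrt d$ on $K$, and it has exponent zero.

## 5 Near-Optimal Approximation Using Shallow Networks

Section 4 identifies two obstructions, one from the sign and one from the modulus.

> *Are these the only obstructions to flattening a product?*

The next theorem shows that they are.

**Theorem 7.** *Let $h$ be admissible and let $0<\varepsilon<1/2$. Outside the irrational case,*
$$\log N(h,d,\varepsilon)\le Cd^{\alpha}\log d.$$
*In the irrational case, if the peaks are algebraic, then $\log N(h,d,\varepsilon)\le d^{\alpha+o(1)}$.*

The complete proof is in Appendix A.

**Proof Sketch.** Where $F$ is not small, $|F|=e^{-S}$ for a bounded sum $S$ of univariate functions. A polynomial in $S$ approximates $|F|$ there, but may be very large elsewhere. We damp it with a window built from a positive definite function. The window confines $S$ to a range of length $O(d^{2\alpha_{\rm mod}})$, on which degree $O(d^{\alpha_{\rm mod}})$ suffices.

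For the sign, we choose a periodic function that nearly matches the signs at the peaks. We expand around its tensor power and truncate at order about $d^{\alpha_{\rm sgn}}$. This gives the wrong phase to coordinates that stray from the peaks. We correct them one distance scale at a time, using a different window at each scale.

The peaks of a polynomial $h$ are endpoints or roots of $h'$. So Theorems 5 and 7 together prove Theorem 1. The following consequence needs no algebraicity assumption.

**Corollary 8.** *Let $h$ be admissible and let $0<\varepsilon<1/2$. Then $N(h,d,\varepsilon)\le\mathrm{poly}(d)$ if and only if all three of the following hold:*

1. *$Z$ is saturated.*
2. *The signs of consecutive peaks are constant or alternating.*
3. *All peaks have order one, or all peaks have order two.*

*Otherwise $N(h,d,\varepsilon)\ge\exp(cd^{1/6})$. The exponent $1/6$ is best possible.*

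*Proof.* Conditions 1 and 3 together say that $\alpha_{\rm mod}=0$. If either fails, then $\alpha_{\rm mod}\ge1/6$ and Theorem 5(a) applies. If both hold, then $mr\le2$, and the signs are coherent exactly when they alternate. So $\alpha=0$ under condition 2, and $\alpha=1$ otherwise. Apply Theorem 7 or Theorem 5(b). Finally, $h=1-(1+x)^3/8$ has $\alpha=1/6$. ∎

**Corollary 9.** *For fixed $k\ge1$ and $0<\varepsilon<1/2$,*
$$N(T_k,d,\varepsilon)=\begin{cases}d^{O(1)}&k=1,\\ \exp(d^{1/4+o(1)})&k=2,\\ \exp(d^{1-2/k+o(1)})&k=4,8,16,\dots,\\ \exp(\Theta(d))&\text{otherwise.}\end{cases}$$

*Proof.* The peaks are $z_j=\cos(j\pi/k)$ for $0\le j\le k$, with signs $(-1)^j$. The endpoints have order one and the other peaks have order two. For $k=1,2$, the peaks are saturated with alternating signs, and (3) gives $\alpha=0$ and $\alpha=1/4$ respectively.

Let $k\ge4$ be a power of two. Then $z_1$ has degree $k/2$ over $\mathbb Q$, so the numbers $z_j=T_j(z_1)$, $0\le j<k/2$, are linearly independent over $\mathbb Q$. The remaining peaks are their negatives and $0$, so these numbers form a basis of $\Lambda$. Since $T_k$ is even and $T_k(0)=1$, the homomorphism with $\chi(z_j)=(-1)^j$ shows that the signs are coherent. Thus $m=2$, $r=k/2$ and $\alpha=1-2/k$.

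If $k$ has an odd prime factor $p$, consider the $p$ numbers $\cos(j\pi/k+2\pi a/p)$, $0\le a<p$. They sum to zero, and each is a peak of sign $(-1)^j$. Subtracting the list for $j=1$ from the list for $j=0$ gives an integer relation whose sign product is $(-1)^p=-1$. So the signs are incoherent, and Theorem 5(b) applies. The matching upper bound follows from $\|F\|_B\le C^d$ and Lemma 2. ∎

## 6 Conclusion

**Deep versus shallow.** Every admissible product has a two-hidden-layer network of polynomial size. With one hidden layer, the same family exhibits polynomial growth, exponential growth and infinitely many stretched-exponential rates. The tensor Chebyshev polynomials already show all three behaviors.

**The curse of dimensionality.** For a normalized product, the rate is determined by the orders and signs of the peaks and by their positions in the interval. Changing $h$ away from its peaks, without creating new ones, leaves the exponent unchanged however much it alters the derivatives.

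**Limitations.** The accuracy is fixed and the error is uniform. In the irrational case, the exact exponent is proved for algebraic peaks, and the proof applies whenever Lemma 4(a) holds. For other peaks in that case we have the lower bound $\exp(c\sqrt d)$, but we do not determine the rate. We also leave open whether Theorem 5 holds for smooth activations with unrestricted weights.

## Appendix A. Proof of Theorem 7

If the signs are incoherent, then $\alpha=1$, and the claim follows from $\|F\|_B\le C^d$ and Lemma 2. For constant or coherent signs we construct $G$ with $\|G-F\|\le8\varepsilon$ and the required bound on $\log\|G\|_B$. Running the construction with $\varepsilon/10$ and applying Lemma 2 then proves the theorem.

### A.1 Flattening Under a Window

Call $W(\mathbf x)=\sum_iw(x_i)$ *additive* if $w$ is real and $\|w\|_{C^3}\le d^C$. A *gauge* is a function $V(\mathbf x)=\sum_iv(x_i)$ with
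$$v(x)=b_0+\sum_{k\ge1}b_k\big(1-\cos\omega_k(x-z_*)\big),$$
where the sum is finite, $b_k\ge0$, $\sum_{k\ge0}b_k\le d^C$ and $|\omega_k|\le d^C$. By (1), both $\|W\|_B$ and $\|V\|_B$ are at most $d^C$.

For $\lambda\ge0$ we have $e^{-\lambda v(x)}=e^{-\lambda b_0}\,\mathbb Ee^{\mathrm iX(x-z_*)}$, where $X$ is compound Poisson with jumps $\pm\omega_k$, each at rate $\lambda b_k/2$. Since $\mathbb E|X|\le\lambda\sum b_k|\omega_k|$, inequality (2) gives
$$\|e^{-\lambda V}\|_B\le1+\lambda d^C. \tag{7}$$

**Lemma 10 (The Window Lemma).** *Let $V$ be a gauge and let $W$ be additive, with $0\le W\le C_0(V+1)$ on $K$ for a constant $C_0\ge1$. Let $1\le\kappa,R,1/\varepsilon_1\le d^C$. Let $\phi:[0,\infty)\to\mathbb C$ be $2$-Lipschitz, bounded by $1$, and zero on $[\kappa,\infty)$. Then there is a function $G$ such that*

1. *$|G|\le|\phi(W)|+\varepsilon_1$ on $K$;*
2. *$|G-\phi(W)|\le2\varepsilon_1$ wherever $V\le R$;*
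3. *$\log\|G\|_B\le C\varepsilon_1^{-1}\sqrt{\kappa R}\,\log d$.*

*Proof.* Put $R_1=32C_0R$ and $L=\lceil C_1\varepsilon_1^{-1}\sqrt{\kappa R}\rceil$, with $C_1$ a large constant. The even periodic function $\theta\mapsto\phi(R_1\sin^2(\theta/2))$ is $2\sqrt{\kappa R_1}$-Lipschitz. By Jackson's theorem, there is a polynomial $q$ of degree at most $L$ with $|q-\phi|\le\varepsilon_1$ on $[0,R_1]$. In particular $|q|\le2$ there. Chebyshev's growth bound gives
$$|q(yR_1)|\le2(4y)^L\qquad(y\ge1).$$

Let $\lambda=L/(2R)$, and define $G=\Theta\,q(W)$, where
$$\Theta=e^{-\lambda V}\sum_{j=0}^L\frac{(\lambda V)^j}{j!}=\Pr\big[\mathrm{Poisson}(\lambda V)\le L\big]\in[0,1].$$
Where $V\le R$, the Poisson variable has mean and variance at most $L/2$. Hence $\Theta\ge1-2/L\ge1-\varepsilon_1$ there. Also $W\le R_1$ there, which proves property 2.

Property 1 is immediate where $W\le R_1$. If $W=yR_1$ with $y\ge1$, then $V\ge16yR$. Bounding the indicator of $j\le L$ by $2^{L-j}$ gives
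$$\Theta\le2^Le^{-\lambda V/2}\le2^Le^{-4yL}.$$
So $|G|\le2(8ye^{-4y})^L\le2^{1-L}\le\varepsilon_1$ at such points.

Finally, $\|\Theta\|_B\le d^{CL}$ by (7) and submultiplicativity. Expanding $q$ in the Chebyshev polynomials of $[0,R_1]$ shows that its monomial coefficients have absolute sum at most $C^L$. So $\|q(W)\|_B\le d^{CL}$, which proves property 3. ∎

### A.2 Approximating the Modulus

Choose smooth functions $\psi\ge0$ and $\sigma\in[0,\pi]$ on $[-1,1]$ such that
$$h=e^{-\psi+\mathrm i\sigma}\ \text{ where }|h|\ge\varepsilon,\qquad\psi>\log(1/\varepsilon)\ \text{ elsewhere}.$$
Put $S=\sum_i\psi(x_i)$ and $\Omega=\{\mathbf x\in K:S\le\log(1/\varepsilon)\}$. Then
$$F=e^{-S}e^{\mathrm i\sum_i\sigma(x_i)}\ \text{ on }\Omega,\qquad|F|\le\varepsilon\ \text{ off }\Omega. \tag{8}$$
Let $u(x)=\operatorname{dist}(x,Z)$ and $u_i=u(x_i)$. We have $cu^m\le\psi\le Cu^\ell$. By Hölder's inequality and $u\le2$, every point of $\Omega$ satisfies
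$$\sum_iu_i^m\le C,\qquad\sum_iu_i^j\le Cd^{(1-j/m)_+}\quad(j=1,2). \tag{9}$$

We claim that there is a gauge $V_0$ with
$$S\le C(V_0+1)\ \text{ on }K,\qquad V_0\le Cd^{2\alpha_{\rm mod}}\ \text{ on }\Omega. \tag{10}$$
If $Z$ is not saturated, take $v\equiv1$.

If $Z$ is saturated, then $Z=(z_*+\gamma\mathbb Z)\cap[-1,1]$, where $\gamma>0$ generates $\Lambda$ if $r=1$ and $\gamma=3$ if $r=0$. On $[-1,1]$, the functions $u$ and $\operatorname{dist}(\cdot,z_*+\gamma\mathbb Z)$ have the same zeros and agree near them. So they are comparable. Take
$$v(x)=\sum_{k=1}^dk^{-2\ell}\Big(1-\cos\frac{2\pi k(x-z_*)}\gamma\Big).$$
For $\ell\in\{1,2\}$ and $|y|\le\pi$, we have $\sum_{k\ge1}k^{-2\ell}(1-\cos ky)\asymp|y|^\ell$. The terms with $k>d$ contribute at most $2/d$. Thus $cu^\ell-2/d\le v\le Cu^\ell$, and (10) follows from (9).

Apply Lemma 10 with $W=S$, $V=V_0$, $\phi(t)=(e^{-t}-\varepsilon)_+$ and $\varepsilon_1=\varepsilon$. We obtain $G_0$ with $\log\|G_0\|_B\le Cd^{\alpha_{\rm mod}}\log d$ and
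$$|G_0|\le1\ \text{ on }K,\qquad|G_0-e^{-S}|\le3\varepsilon\ \text{ on }\Omega,\qquad|G_0|\le\varepsilon\ \text{ off }\Omega. \tag{11}$$

### A.3 A Periodic Approximation of the Sign

Put $y(x)=\xi(x-z_*)+\sigma(z_*)$. We choose $\xi\ge0$ and $\delta$ so that $y(z)$ is within $\delta$ of $\sigma(z)$ modulo $2\pi$ at every peak.

- For constant signs, take $\xi=\delta=0$.
- For coherent signs with $\Lambda=\gamma\mathbb Z$, take $\xi=\pi/\gamma$ and $\delta=0$.
- In the irrational case, fix $0<\eta<1/(r-1)$ and let $Q$ be as in (6). Lemma 4(b) gives $\xi\le Q$ and $\delta\le CQ^{-1/(r-1)+\eta}$.

Set $\eta=0$ in the first two cases. In all three, $\delta\le1/2$ for large $d$, and (9) gives
$$d\delta^2+\xi^2\sum_iu_i^2\le Cd^{\alpha_{\rm sgn}+2\eta}\qquad\text{on }\Omega. \tag{12}$$

Let $\varphi\ge0$ be smooth, even and supported in $[-1/2,1/2]$, with $\int\varphi^2=1$. Define
$$\Phi(t)=\sum_{j\in\mathbb Z}(-1)^j(\varphi*\varphi)(t-j\pi).$$
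This function is smooth and $2\pi$-periodic. Its $k$th Fourier coefficient is $\hat\varphi(k)^2/\pi\ge0$ for odd $k$ and zero for even $k$. Since $\Phi(0)=1$, it is the characteristic function of a random variable with finite mean. Moreover,
$$1-|\Phi(t)|\le C\operatorname{dist}(t,\pi\mathbb Z)^2.$$
Choose a smooth $2\pi$-periodic function $\vartheta$ with values in $[0,\pi]$, equal to $0$ on $[-1,1]$ and to $\pi$ on $[\pi-1,\pi+1]$. Then $\Phi=|\Phi|e^{\mathrm i\vartheta}$.

Write $y_i=y(x_i)$, and define
$$H=\sum_{\substack{I\subseteq[d]\\|I|\le L}}\ \prod_{i\in I}\big(e^{\mathrm i\vartheta(y_i)}-\Phi(y_i)\big)\prod_{i\notin I}\Phi(y_i).$$
Factoring out the phases gives
$$H=e^{\mathrm i\sum_i\vartheta(y_i)}\Pr[X\le L],$$
where $X$ is a sum of independent Bernoulli variables with means $1-|\Phi(y_i)|$. By (12), $\mathbb EX\le Cd^{\alpha_{\rm sgn}+2\eta}$ on $\Omega$. Take $L=\lceil C\varepsilon^{-1}d^{\alpha_{\rm sgn}+2\eta}\rceil$. Since $\Pr[X>L]\le\mathbb EX/L$,
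$$|H|\le1\ \text{ on }K,\qquad\big|H-e^{\mathrm i\sum_i\vartheta(y_i)}\big|\le\varepsilon\ \text{ on }\Omega. \tag{13}$$
There are at most $(d+1)^L$ sets $I$. Bound the factors indexed by $I$ using (1), and the remaining product using (2). This gives $\log\|H\|_B\le CL\log d$.

### A.4 Correcting the Phase

It remains to approximate $e^{\mathrm i\sum_i\beta(x_i)}$ on $\Omega$, where $\beta(x)=\sigma(x)-\vartheta(y(x))$. Since $\delta\le1/2$, there is a constant $c_1>0$ such that $\beta(x)=0$ whenever $u(x)\le c_1/(1+\xi)$.

Let $U_0$ be a small constant, less than half of every gap between peaks. Put $U_j=2^{-j}U_0$, and let $J\ge0$ be minimal with $U_J\le c_1/(1+\xi)$. Outside the irrational case $\xi$ is constant, and we choose $U_0$ so that $J=0$. In the irrational case, $J=O(\log d)$ and $U_J\ge c/Q$.

Let $\Xi$ be smooth and nondecreasing, with $\Xi=0$ on $(-\infty,1/2]$ and $\Xi=1$ on $[1,\infty)$. Set
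$$\zeta_0=\Xi(u/U_0),\qquad\zeta_j=\Xi(u/U_j)-\Xi(u/U_{j-1})\quad(1\le j\le J).$$
These functions are smooth, take values in $[0,1]$, and sum to one wherever $\beta\ne0$. For $j\ge1$, $\zeta_j$ is supported where $U_j/2\le u\le2U_j$. We have
$$\sum_i\beta(x_i)=\sum_{j=0}^J(W_j-W_j'),\qquad W_j=\sum_i\sigma(x_i)\zeta_j(x_i),\quad W_j'=\sum_i\vartheta(y_i)\zeta_j(x_i).$$
Both $W_j$ and $W_j'$ are additive, nonnegative and at most $\pi\sum_i\zeta_j(x_i)$. For each $j$ we find a gauge $V_j$ and numbers $\kappa_j,R_j\ge1$ such that
$$W_j,W_j'\le C(V_j+1)\ \text{ on }K,\qquad W_j,W_j'\le\kappa_j-1\ \text{ and }\ V_j\le R_j\ \text{ on }\Omega. \tag{14}$$

*The scale $j=0$.* The function $\zeta_0$ is fixed and vanishes near $Z$, so $\zeta_0\le C\psi$. By (10), the gauge $V_0$ works with $\kappa_0=C$ and $R_0=Cd^{2\alpha_{\rm mod}}$.

*The scales $j\ge1$.* These occur only in the irrational case. Apply Lemma 4(b) with $\chi\equiv1$. It gives $\omega_j\in[1/(2U_j),1/U_j]$ with
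$$\operatorname{dist}\big(\omega_j(z-z_*),2\pi\mathbb Z\big)\le\delta_j:=CU_j^{1/(r-1)-\eta}\qquad(z\in Z).$$
We take $U_0$ small enough that $\delta_j\le1/8$. Let $V_j$ be the gauge with $v_j(x)=1-\cos\omega_j(x-z_*)$.

On the support of $\zeta_j$ we have $1/4\le\omega_ju\le2$, so $v_j\ge1-\cos(1/8)$ there. This proves the first part of (14). Everywhere on $[-1,1]$,
$$\zeta_j\le(2u/U_j)^m,\qquad v_j\le\delta_j^2+u^2/U_j^2.$$
By (9), the rest of (14) holds with
$$\kappa_j=CU_j^{-m},\qquad R_j=C\big(d\,U_j^{2/(r-1)-2\eta}+d^{1-2/m}U_j^{-2}\big).$$
Since $m\ge2\ge2/(r-1)$, both powers of $U_j$ in the product $\kappa_jR_j$ are negative. Using $U_j\ge c/Q$ and $Q^m=d^{1-1/r}\le d^\alpha$, we obtain
$$\kappa_jR_j\le CQ^md^{\alpha+2\eta}\le Cd^{2\alpha+2\eta}.$$

*Assembling the factors.* Apply Lemma 10 to each $W_j$ and $W_j'$, with
$$\phi(t)=e^{\mathrm it}\min\{1,(\kappa_j-t)_+\},\qquad\varepsilon_1=\varepsilon/(2J+2).$$
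Conjugate the approximants obtained for the $W_j'$, and let $G_1$ be the product of all $2J+2$ functions. Then
$$|G_1|\le e^\varepsilon\le2\ \text{ on }K,\qquad\big|G_1-e^{\mathrm i\sum_i\beta(x_i)}\big|\le4\varepsilon\ \text{ on }\Omega, \tag{15}$$
and $\log\|G_1\|_B\le C(J+1)^2d^{\alpha+\eta}\log d$.

Set $G=G_0HG_1$. By (8), (11), (13) and (15), $|G-F|$ is at most $8\varepsilon$ on $\Omega$ and at most $3\varepsilon$ off $\Omega$. Also
$$\log\|G\|_B\le C(J+1)^2d^{\alpha+2\eta}\log d.$$
Outside the irrational case, $J=\eta=0$. In the irrational case, $J=O(\log d)$ and $\eta>0$ is arbitrarily small. This proves Theorem 7. ∎

### A.5 Two Hidden Layers

Statement (8) holds for every admissible $h$. It shows that $F$ is within $2\varepsilon$ of $e^{-S}\cos(\sum_i\sigma(x_i))$ on all of $K$. A first hidden layer of polynomial size approximates $S$ and $\sum_i\sigma(x_i)$ to any fixed accuracy, by univariate interpolation.

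The outer function $(s,t)\mapsto e^{-s}\cos t$ is $O(1)$-Lipschitz on $[-1,Cd]^2$. After this square is rescaled to $[-1,1]^2$, the function has $B$-norm at most $d^C$, by (1). Lemma 2 in dimension two then supplies a second hidden layer of polynomial size.

## Appendix B. Unrestricted Weights

We prove Lemma 3. Let $f$ be the network, so that $\|f\|\le2$. For $0<\rho\le1/4$, define
$$\mathcal Sf(\mathbf x)=\mathbb E\,f\big((1-2\rho)\mathbf x+\rho\mathbf Y\big),\qquad\mathbf Y\text{ uniform on }K.$$
This uses only the values of $f$ on $K'=(1-\rho)K$. We have $\|\mathcal Sf-F\|\le\varepsilon+3\rho d\max|h'|$. We will show that
$$\|\mathcal Sf\|_A\le Cd^2n^5\rho^{-2}. \tag{16}$$
Taking $\rho=c/d$ and $g=\mathcal Sf$ then proves the lemma.

### B.1 Smoothed Neurons

For $|y|\le2$,
$$|y|=1-\frac4{\pi^2}\sum_{k\in\mathbb Z\text{ odd}}k^{-2}e^{\mathrm i\lambda_ky},\qquad\lambda_k=\pi k/2,$$
and the coefficients $4/(\pi k)^2$ sum to one. Since $x_a=|x_a+1|-1$ on $K$, we get $\|x_a\|_A\le1$. So every real affine function $p=\mathbf w\cdot\mathbf x+b$ satisfies
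$$\|p\|_A\le\|\mathbf w\|_1+|b|=\|p\|. \tag{17}$$

On $K$, write $f=p_0+\sum_ja_j|p_j|$, with at most $n$ terms in the sum. Here $p_0$ is affine, and the $p_j=\mathbf w_j\cdot\mathbf x+b_j$ have $\|\mathbf w_j\|_1=1$ and distinct zero sets that meet $K$. In particular $\|p_j\|\le2$. Give the indices the metric $D(i,j)=\min_\pm\|p_i\pm p_j\|$.

Put $\Psi_j=\mathcal S|p_j|$. We claim that
$$\|\Psi_j\|_A\le2,\qquad\|\Psi_i-\Psi_j\|_A\le8d\rho^{-1}D(i,j). \tag{18}$$
Let $\Pi(\boldsymbol\xi)=\prod_a\operatorname{sinc}\xi_a$. Whenever $\|p\|\le2$,
$$\mathcal S|p|(\mathbf x)=1-\frac4{\pi^2}\sum_{k\text{ odd}}k^{-2}\,\Pi(\lambda_k\rho\mathbf w)\,e^{\mathrm i\lambda_kp((1-2\rho)\mathbf x)}.$$
This gives the first bound, which implies the second when $D(i,j)>1/2$.

Otherwise, move $p$ linearly from $p_i$ to the nearer of $\pm p_j$ in unit time. Along this path $\|\mathbf w\|_\infty\ge1/(2d)$. The function $\Pi$ and each of its first partial derivatives are bounded by $2/\|\boldsymbol\xi\|_\infty$. Together with (17), this shows that the time derivative of $\Pi(\lambda_k\rho\mathbf w)e^{\mathrm i\lambda_kp((1-2\rho)\mathbf x)}$ has $A$-norm at most $8d\rho^{-1}D(i,j)$. Integrating and summing over $k$ proves (18).

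### B.2 Localization

Let $\mathcal J$ be the set of indices $k\ge1$ for which $p_k$ has a zero in $K'$. Put $\rho_1=\rho/10$. For $k\in\mathcal J$, define
$$\theta_k(j)=\big(1-D(j,k)/\rho_1\big)_+,\qquad\pi_k=\theta_k\prod_{k'\in\mathcal J,\ k'<k}(1-\theta_{k'}).$$
Each $\pi_k$ takes values in $[0,1]$ and is $n/\rho_1$-Lipschitz for $D$. Their sum is $1-\prod_k(1-\theta_k)$, which equals one on $\mathcal J$.

Let $f_k=\sum_j\pi_k(j)a_j|p_j|$. Then $f-\sum_kf_k$ is affine on $K'$, so $\mathcal Sf-\sum_k\mathcal Sf_k$ is affine on $K$. By (17),
$$\|\mathcal Sf\|_A\le2+2\sum_{k\in\mathcal J}\|\mathcal Sf_k\|_A.$$
It therefore suffices to prove $\|\mathcal Sf_k\|_A\le Cd^2n^4\rho^{-2}$ for each $k\in\mathcal J$.

### B.3 A Segment That Separates the Neurons

Fix $k\in\mathcal J$. Choose $\mathbf y\in K'$ with $p_k(\mathbf y)=0$, and $\mathbf v\in\{\pm1\}^d$ with $\mathbf w_k\cdot\mathbf v=1$. Let $\mathbf q$ be uniform on $\mathbf y+\rho_1K$. The segment $\mathbf q+t\mathbf v$, $|t|\le\rho/2$, lies in $K$.

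The function $\pi_k$ vanishes outside $I=\{i:D(i,k)<\rho_1\}$. For $i\in I$ we have $|\mathbf w_i\cdot\mathbf v|\ge0.9$ and $|p_i(\mathbf q)|\le2\rho_1$. So $p_i$ changes sign on the segment at a time $t_i$ with $|t_i|\le\rho/4$.

For $i\in I$ and any $j\ne i$,
$$p_j(\mathbf q+t_i\mathbf v)=p(\mathbf q),\qquad\text{where }\ p=p_j-\lambda p_i,\quad\lambda=\frac{\mathbf w_j\cdot\mathbf v}{\mathbf w_i\cdot\mathbf v}.$$
The function $p$ does not depend on $\mathbf q$. Comparing gradients gives $\|p\|\ge\big|1-|\lambda|\big|$. Hence
$$D(i,j)\le\|p\|+2\big|1-|\lambda|\big|\le3\|p\|.$$

For $0<s<1/2$ we have
$$\Pr\big[|p(\mathbf q)|\le s\|p\|\big]\le4ds/\rho_1.$$
Indeed, if $\|\nabla p\|_1<\|p\|/4$, then $|p|>\|p\|/2$ throughout $K$. Otherwise some coordinate of $\nabla p$ has modulus at least $\|p\|/(4d)$, and we condition on the other coordinates of $\mathbf q$.

Take $s=\rho_1/(8dn^2)$. By a union bound, we can fix $\mathbf q$ so that $|p_j(\mathbf q+t_i\mathbf v)|\ge sD(i,j)/3$ for all $i\in I$ and $j\ne i$. Since $|\mathbf w_j\cdot\mathbf v|\le1$, whenever $p_j$ changes sign on the segment at a time $t_j$ we have
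$$|t_i-t_j|\ge sD(i,j)/3>0\qquad(i\in I,\ j\ne i). \tag{19}$$

### B.4 Summation by Parts

Define
$$\Gamma_i=\frac{\pi_k(i)\,\Psi_i}{2|\mathbf w_i\cdot\mathbf v|}\quad(i\in I),\qquad\Gamma_j=0\quad(j\notin I).$$
The map $i\mapsto|\mathbf w_i\cdot\mathbf v|$ is $1$-Lipschitz for $D$ and at least $0.9$ on $I$. By (18) and the Lipschitz bound on $\pi_k$, all pairs of indices satisfy
$$\|\Gamma_i-\Gamma_j\|_A\le Cnd\rho^{-1}D(i,j).$$

Let $\Gamma(t)$ be the piecewise linear function with value $\Gamma_j$ at each crossing time $t_j$ and value zero at $\pm\rho/2$. It is well defined: by (19), crossing times can coincide only for indices outside $I$. Also by (19),
$$\|\Gamma'(t)\|_A\le\frac{Cnd}{\rho s}\le Cn^3d^2\rho^{-2}.$$

The function $\phi(t)=f(\mathbf q+t\mathbf v)$ has at most $n+1$ linear pieces and is bounded by $2$. So $\int|\phi'|\le4(n+1)$. For $i\in I$, its slope jumps by exactly $2a_i|\mathbf w_i\cdot\mathbf v|$ at $t_i$. At every other breakpoint, $\Gamma$ vanishes. Summation by parts gives
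$$\mathcal Sf_k=\sum_{i\in I}2a_i|\mathbf w_i\cdot\mathbf v|\,\Gamma(t_i)=-\int_{-\rho/2}^{\rho/2}\Gamma'(t)\,\phi'(t)\,dt.$$
Therefore $\|\mathcal Sf_k\|_A\le Cn^4d^2\rho^{-2}$. This proves (16), and hence Lemma 3. ∎
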